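# Autonomous Exploration without Layer Identifiability: The Minimax Exponent Is 3/5

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomous exploration (AX), a learner must find policies that reach each of the $S_L^\to$ incrementally $L$-controllable states of an unknown MDP with $A$ actions. Chen, Tirinzoni, Lazaric and Pirotta (2023) proved that $\tilde O(LS_L^\to A/\epsilon^2)$ steps suffice for small $\epsilon$ when the layers of this set are identifiable. They left the minimax rate without that assumption open. We determine its exponent. Over MDPs with $S_L^\to\le n$, and for $L\ge12n$, the rate is $A^{3n/5+O(1)}/\epsilon^2$, up to a factor $(nL)^{O(n)}\log(A/\delta)$. The lower bound uses five states to hide three choices of action, and an entropy argument shows that no MDP achieves a better ratio. The bounds are sharp enough to separate the AX objectives: near-shortest paths can cost polynomially more in $A$ than paths of length $L(1+\epsilon)$. For bounded branching and small $\epsilon$, we also find the minimax rate under a prescribed growth of the controllable set.

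**Table 1.** Known and new bounds. Logarithms and lower-order terms in $1/\epsilon$ are omitted.

| Source | Class | Objective | Steps |
|---|---|---|---|
| Cai et al. (2022) | $S_L^\to\le n$ | $\mathrm{AX}_L$ | $\Omega(LnA/\epsilon^2)$ |
| Chen et al. (2023) | all MDPs | $\mathrm{AX}^+$ | $O(LS^\to_{L(1+\epsilon)}\Gamma_{L(1+\epsilon)}A/\epsilon^2)$ |
| Chen et al. (2023) | $S_L^\to\le n$, identifiable | $\mathrm{AX}^+$ | $O(LnA/\epsilon^2)$ |
| Theorem 1 | $S_L^\to\le n$ | $\mathrm{AX}_L$ | $\Omega(L(A-2)^{\lfloor(3n+1)/5\rfloor}/\epsilon^2)$ |
| Theorem 2 | $S_L^\to\le n$ | $\mathrm{AX}_L$ | at most $(nL)^{O(n)}A^{(3n+1)/5}/\epsilon^2$ |
| Theorem 2 | $S_L^\to\le n$ | $\mathrm{AX}^+$ | at most $(nL)^{O(n)}A^{(3n+4)/5}/\epsilon^2$ |
| Theorem 3 | $S_L^\to\le n$, $n\equiv4\pmod 5$ | $\mathrm{AX}^\star$ | $\Omega(L(A-2)^{(3n+3)/5}/\epsilon^2)$ |

## 1. Introduction

An agent that explores without rewards can use the states it already controls to gain control of new ones. Lim and Auer (2012) formalized this process through the set $\mathcal S_L^\to$ of incrementally $L$-controllable states. General guarantees for learning this set scale with the size of a larger set, of radius $L(1+\epsilon)$ or $2L$, while the known lower bound scales with $S_L^\to=|\mathcal S_L^\to|$.

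Chen et al. (2023) closed this gap under an identifiability assumption. They decomposed $\mathcal S_L^\to$ into layers and showed that their algorithm LAE is minimax optimal when no state narrowly misses a layer. Their first open question concerns minimax optimality without the assumption.

We take up that question with $S_L^\to$ as the size parameter. Our contributions are as follows.

- We construct MDPs with $S_L^\to\le n$ that force the exponent of $A$ up to $\lfloor(3n+1)/5\rfloor$ (Section 3). A simple gadget hides one choice of action in two states and gives the ratio $1/2$. A gadget with two parallel routes improves it to $3/5$.
- We give an algorithm with exponent $(3n+1)/5$ (Section 4.1). The two exponents differ by less than one, and they coincide when $n\equiv3\pmod5$. The main step counts the states that could belong to a small controllable set, using Menger's theorem and an entropy potential.
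- We separate the objectives $\mathrm{AX}_L$ and $\mathrm{AX}^\star$, whose minimax rates agree under identifiability (Section 4.2).
- We show that, for bounded branching and small $\epsilon$, a known bound on the growth of $S^\to_{L(1+\eta)}$ in $\eta$ is best exploited by simply tuning the accuracy of LAE (Section 4.3).

**Related Work.** Lim and Auer (2012) proved an exponential lower bound for discovering *all* $L$-controllable states, and introduced the incremental set in response. Algorithms for AX were subsequently given by Tarbouriech et al. (2020), Cai et al. (2022), Chen et al. (2023) and Gajane et al. (2023). The closest lower bound is that of Cai et al., whose instances have $\mathcal S_L^\to=\mathcal S^\to_{L(1+\epsilon)}$. From them and from Domingues et al. (2021) we borrow the use of a delay, a tree and one hidden good action.

Our gadgets rely on the fact that a state can be easier to reach than each of its predecessors. This appears in Figure 1 of Tarbouriech et al. and in the example by which Chen et al. separate $S^\to_{2L}$ from $S^\to_{L(1+\epsilon)}$. Our algorithm collects samples in the manner of DisCo (Tarbouriech et al., 2020). Counting by entropy is a classical method (e.g., Chung et al., 1986).

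## 2. Preliminaries

An MDP has a countable state space, $A$ actions, an initial state $s_0$ and transition laws $P_{s,a}$. The learner observes one trajectory, which starts at $s_0$.

**Assumption 1.** One action, RESET, leads to $s_0$ from every state.

Returned policies are deterministic and stationary. Let $V_g^\pi(s)$ be the expected time for $\pi$ to hit $g$ from $s$. A policy is *restricted on* $X$ if it resets outside $X$. Let $v(X,g)$ be the least value of $V_g^\pi(s_0)$ over such policies, and put
$$\mathcal T_L(X)=\{g:v(X,g)\le L\}.$$
This set grows with $X$ and always contains $s_0$.

**Definition 1 (layers).** Let $\mathcal K_1^\star=\{s_0\}$, $\mathcal K_j^\star=\mathcal T_L(\mathcal K_{j-1}^\star)$ and $\mathcal S_L^\to=\bigcup_j\mathcal K_j^\star$.

By Lemma 1 of Chen et al. (2023), this is the finite set defined by Lim and Auer, and it is a fixed point of $\mathcal T_L$. Monotonicity gives
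$$X\subseteq\mathcal S_L^\to\ \Rightarrow\ \mathcal T_L(X)\subseteq\mathcal S_L^\to,\qquad\quad \mathcal T_L(X)\subseteq X\ \Rightarrow\ \mathcal S_L^\to\subseteq X.\tag{1}$$
The layers are *identifiable* if $v(\mathcal K^\star_{j-1},g)>L(1+\epsilon)$ for all $j\ge2$ and $g\notin\mathcal K_j^\star$. We do not assume this.

**Definition 2 (minimax sample complexity).** The learner must output a set $\mathcal K\supseteq\mathcal S_L^\to$ and policies $(\pi_g)_{g\in\mathcal K}$. For each $g\in\mathcal S_L^\to$, the value $V_g^{\pi_g}(s_0)$ must be at most

- $L(1+\epsilon)$ for $\mathrm{AX}_L$;
- $v(\mathcal S_L^\to,g)+L\epsilon$ for $\mathrm{AX}^\star$;
- $(1+\epsilon)v(\mathcal S_L^\to,g)$ for $\mathrm{AX}^+$.

For a class $\mathfrak M$, let $\mathcal C(\mathfrak M)$ be the least $T$ such that some learner achieves $\mathrm{AX}_L$ within $T$ steps, with probability at least $1-\delta$, on every MDP in $\mathfrak M$. The learner may depend on $\mathfrak M$. Define $\mathcal C^\star$ and $\mathcal C^+$ likewise, so that $\mathcal C\le\mathcal C^\star\le\mathcal C^+$.

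**Other notation.** The class $\mathfrak M_n$ consists of all MDPs with $A$ actions and $S_L^\to\le n$. The branching factor $\Gamma_L$ is the largest number of successors in $\mathcal S_L^\to$ of a pair $(s,a)$ with $s\in\mathcal S_L^\to$. We write $[B]=\{1,\dots,B\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 How a State Enters a Layer

Fix $n\ge2$ and $L\ge1$, and set
$$\rho=\frac1{8nL^2},\qquad N(s,a)=\{s':P_{s,a}(s')\ge\rho\},\qquad\mathcal I(X)=\mathcal T_{L-1/4}(X).$$
Write $s\to s'$ if $s'\in N(s,a)$ for some $a$. The states of $\mathcal I(X)$ are reachable with a margin that a learner can detect.

A *fork in $X$* is a triple $(z,R,R')$, where $z\in X$ and $R,R'$ are disjoint nonempty simple $\to$-paths in $X\setminus\{z\}$, such that

- the first states of $R$ and $R'$ lie in a common set $N(z,a)$;
- $z\in\mathcal I\big(X\setminus(R\cup R'\cup\{z\})\big)$.

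We call $z$ the *root*, and the last states of $R$ and $R'$ the *tips*.

**Lemma 1.** Suppose that $s_0\in X$, $|X|\le n$, $g\notin X$ and $v(X,g)\le L+1/4$. Then at least one of the following holds.

(a) Some $z\in X$ satisfies $z\in\mathcal I(X\setminus\{z\})$ and $z\to g$.

(b) Some fork in $X$ has tips $x,x'$ with $x\to g$ and $x'\to g$.

*Proof.* Let $\pi$ attain $v(X,g)$. Form a digraph on $X\cup\{g\}$ with an edge from $s\in X$ to $s'$ whenever $s'\in N(s,\pi(s))$. Call a step *light* if it goes from $X$ to $(X\cup\{g\})\setminus\{s_0\}$ and is not an edge. Each step is light with conditional probability at most $n\rho$. The probability of a light step on the way to $g$ is therefore at most $\beta_0=n\rho(L+1/4)$, and
$$\beta_0(L+7/4)\le1/2.\tag{2}$$
In particular, the digraph contains a path from $s_0$ to $g$.

Among the vertices other than $g$ that lie on every such path, let $z$ be nearest to $g$. Let $Y$ be the set of vertices reachable from $s_0$ while avoiding $z$, with $Y=\emptyset$ if $z=s_0$. We claim that $z\in\mathcal I(Y)$.

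This is clear if $z=s_0$. Otherwise, run $\pi$ until it first enters $(X\cup\{g\})\setminus Y$. Let $h$ be the expected entry time, and let $\beta$ be the probability of entering at a state other than $z$. Such an entry is light, so $\beta\le\beta_0$. Since $z\ne g$, we have $h+1-\beta\le L+1/4$. The policy that follows $\pi$ on $Y$ and resets elsewhere reaches $z$ in expected time
$$\frac{h+\beta}{1-\beta}\le\frac{L-3/4+2\beta}{1-\beta}\le L-\frac14,$$
where the last step uses (2). This proves the claim.

If $(z,g)$ is an edge, then (a) holds. Otherwise, by the choice of $z$, no single other vertex separates $z$ from $g$. Menger's theorem gives two internally disjoint paths from $z$ to $g$. Their interiors avoid $Y$, because otherwise $g$ could be reached while avoiding $z$. These interiors form the fork in (b), with $a=\pi(z)$. ∎

Thus a state at distance almost exactly $L$ cannot be the only way into a new state. Our hard instances use forks to get past such states, and our upper bound accounts for the states that forks use up.

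## 3. A Lower Bound through Hidden Layers

In all lower bounds we assume $A\ge4$, $0<\epsilon\le1/48$ and $0<\delta<1/4$.

Let $B=A-2$. The actions are $1,\dots,B$, CROSS and RESET. Any probability that we leave unassigned goes to $s_0$.

The reference MDP $M_0$ is a tree of *blocks*. Each block has an entry state $z$ and a parameter $c$, which will be the least expected time needed to get past $z$. Put
$$p=\frac{c+1}{L+1},\qquad F(q)=\frac{c+1-p}{p+(1-p)q},\qquad G(q)=\frac{c+p}{1-p+pq}.$$
Action $a\in[B]$ at $z$ leads to two new states $y_a$ and $y_a'$, with probabilities $p$ and $1-p$. The root block has $z=s_0$ and $c=D:=2L/3$. In that block both probabilities are divided by $D$, which creates a delay at $s_0$.

The value $F(q)$ will be the time to reach $y_a$ when $y_a'$ forwards to it with probability $q$. The value $G(q)$ is the corresponding time for $y_a'$. There are three kinds of block.

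- **Short block.** CROSS leads from $y_a$ to $y_a'$ with probability one. Each $y_a'$ is the entry of a new block with parameter $c+p+1$.
- **Long block.** CROSS leads from $y_a'$ to $y_a$ with probability $F^{-1}(L-1)$, and from $y_a$ to $y_a'$ with probability $G^{-1}(L-1)$. For $i,j\in[B]$ there are deterministic transitions
$$y_a\xrightarrow{\ i\ }u_{ai}\xrightarrow{\ j\ }z_{aij},\qquad y_a'\xrightarrow{\ j\ }u'_{aj}\xrightarrow{\ i\ }z_{aij}.$$
Each $z_{aij}$ is the entry of a new block with parameter $c+3$.
- **Final block.** Each action $b\in[B]$ leads from $y_a$ to $y_a'$ with probability $q^*-4\epsilon$, where $q^*=G^{-1}(L)$. We call these the *final actions*.

Write $n-3=5k+r$ with $0\le r\le4$, and let $l=\lfloor r/2\rfloor$. Every branch of $M_0$ consists of $k$ long blocks, then $l$ short blocks, then a final block. Put
$$e=3k+l+2=\lfloor(3n+1)/5\rfloor.$$
A word $\theta\in[B]^e$ selects a branch. It specifies $(a,i,j)$ in each long block, $a$ in each short block, and $(a,b)$ in the final block. Let $X_\theta$ consist of $s_0$ and the selected states. A long block contributes $y_a,y_a',u_{ai},u'_{aj},z_{aij}$, and each other block contributes $y_a,y_a'$. Hence $|X_\theta|=5k+2l+3\le n$.

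For $\gamma\in[0,1)$, we obtain $M_{\theta,\gamma}$ from $M_0$ by two changes.

1. The success probability of the selected final action is raised to $q^*$.
2. The unselected actions in $[B]$ are *damped* at the entries of the selected blocks, and at the selected states $y_a,y_a'$ of long blocks. A damped action leads to $s_0$ with probability $\gamma$ and otherwise acts as before.

**Theorem 1.** If $n\ge3$ and $L\ge12n$, then
$$\mathcal C(\mathfrak M_n)\ge\frac{L\,(A-2)^{\lfloor(3n+1)/5\rfloor}}{256\,\epsilon^2}\log\frac1{4\delta}.$$

### 3.1 Proof Sketch

The selected states $y_a$, $u_{ai}$ and $u'_{aj}$ enter their layers at distance exactly $L$. Any positive damping therefore excludes their unselected siblings, and $\mathcal S_L^\to=X_\theta$. When the two routes merge, the distance drops well below $L$, which makes room for another block.

As $\gamma\to0$, the damping becomes invisible. The learner must then search among $B^e$ final actions. Each takes about $1/\epsilon^2$ trials, and each trial costs $\Omega(L)$ steps. Appendix A gives the full proof.

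## 4. Matching Bounds and a Separation

### 4.1 Optimality of the Exponent

A learner cannot decide whether a state at distance very close to $L$ belongs to the next layer. Algorithm 1 keeps every alternative. It stops extending a set once that set clearly controls more than $n$ states.

**Definition 3.** Let $1\le k\le n-1$. A sequence of distinct states $x_0=s_0,x_1,\dots,x_k$, with prefixes $X_i=\{x_0,\dots,x_i\}$, is *plausible* if
$$v(X_{i-1},x_i)\le L+1/4\quad(1\le i\le k),\qquad|\mathcal I(X_{k-1})|\le n.$$
Let $E_k$ be the set of last states $x_k$ of such sequences.

**Lemma 2.** In every MDP, $|E_k|\le n^{O(k)}(A/\rho^2)^{(3k+2)/5}$.

In the algorithm, $\hat v(X,g)$ and $\hat\pi_{X,g}$ denote the optimal restricted value and policy in the empirical model. The batch size $m$ is set in Appendix B.

> **Algorithm 1: Plausible-Set Search**
>
> **Input:** $n,L,\epsilon,\delta$, and a depth $d$, equal to $n-2$ for $\mathrm{AX}_L$ and $n-1$ for $\mathrm{AX}^+$.
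>
> 1. Set $\zeta=\epsilon/(16L)$, $\mathcal K=\{s_0\}$ and $\mathcal F_0=\{\{s_0\}\}$. All other $\mathcal F_i$ start empty.
> 2. For $i=0,\dots,d$:
>    - *Sample.* For each state of $\mathcal K$ not yet sampled and each action, collect $m$ fresh transitions. Use the stored policy to travel to the state.
>    - *Prune.* Call $X\in\mathcal F_i$ *live* if $i\le n-2$ and at most $n$ states $g$ have $\hat v(X,g)\le(1-\zeta)L$.
>    - *Extend.* For each live $X$ and each $g\notin X$ with $\hat v(X,g)\le L/(1-\zeta)$, put $X\cup\{g\}$ in $\mathcal F_{i+1}$. If $g\notin\mathcal K$, add it to $\mathcal K$ and store $\hat\pi_{X,g}$.
> 3. Return $\mathcal K$. For each $g\in\mathcal K$, return $\hat\pi_{X,g}$, where $X\in\mathcal F_0\cup\dots\cup\mathcal F_d$ minimizes $\hat v(X,g)$.

**Theorem 2.** For all $n,A\ge2$, $L\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, Algorithm 1 gives
$$\mathcal C(\mathfrak M_n)\le(nL)^{O(n)}\frac{A^{(3n+1)/5}}{\epsilon^2}\log\frac A\delta,\qquad\mathcal C^+(\mathfrak M_n)\le(nL)^{O(n)}\frac{A^{(3n+4)/5}}{\epsilon^2}\log\frac A\delta.$$

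Fix $\epsilon$ and $\delta$, and let $L\ge12n$. For fixed $L$ and fixed $n\equiv3\pmod5$, Theorems 1 and 2 give
$$\lim_{A\to\infty}\frac{\log\mathcal C(\mathfrak M_n)}{\log A}=\frac{3n+1}5.$$
If instead $n\to\infty$ and $\log L=o(\log A)$, then the complexity is $A^{(3/5+o(1))n}$ for all three objectives. We make no claim of computational efficiency.

### 4.2 The Cost of Policy Consolidation

Chen et al. upgrade $\mathrm{AX}_L$ to $\mathrm{AX}^+$ without changing their leading term. Over $\mathfrak M_n$, even the upgrade to $\mathrm{AX}^\star$ changes the exponent. The last state to enter $\mathcal S_L^\to$ need not be explored for $\mathrm{AX}_L$, but it may offer a shortcut to an earlier state.

**Theorem 3.** If $n\equiv4\pmod5$ and $L\ge12n$, then
$$\mathcal C^\star(\mathfrak M_n)=\Omega\Big(\frac{L(A-2)^{(3n+3)/5}}{\epsilon^2}\log\frac1{4\delta}\Big).$$

With the other parameters fixed, Theorem 2 then shows that $\mathcal C^\star(\mathfrak M_n)/\mathcal C(\mathfrak M_n)$ grows at least as fast as $A^{2/5}/\log A$.

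### 4.3 Prescribed Growth of the Controllable Set

Let $f$ be nondecreasing on $(0,\epsilon]$. Let $\mathfrak M_f$ be the class of MDPs with $\Gamma_{L(1+\epsilon)}\le3$ and $S^\to_{L(1+\eta)}\le f(\eta)$ for all $\eta\in(0,\epsilon]$. Put
$$\Phi=\inf_{0<\eta\le\epsilon}\frac{f(\eta)}{\eta^2},\qquad\lambda=\log_2f(\epsilon).$$

**Theorem 4.** Suppose that $\inf f\ge4\lambda\ge16$ and $L\ge24\lambda$. Then
$$\mathcal C(\mathfrak M_f)=\Omega\Big(\frac{LA\Phi}\lambda\log\frac1{4\delta}\Big).$$
If also $\epsilon\le1/(Lf(\epsilon))$, then LAE with a tuned accuracy gives $\mathcal C^+(\mathfrak M_f)=\tilde O(LA\Phi)$.

**Comparisons.** These lower bounds are consistent with the general guarantee for LAE. The instances of Theorem 1 have at most $4B^{e-1}$ states, since there are at most two for each word of length below $e$. Their branching factor is at most three. On them, the lower bound matches the leading term $LS^\to_{L(1+\epsilon)}\Gamma_{L(1+\epsilon)}A/\epsilon^2$ up to logarithms, although $S_L^\to$ is only logarithmic in the number of states.

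## 5. Conclusion

Without identifiable layers, each incrementally controllable state adds $3/5$ to the minimax exponent of $A$, on average, and the AX objectives no longer share one rate. We leave three questions open:

1. Can the factor $(nL)^{O(n)}$ be reduced, so that the rate is also sharp for small $A$?
2. What is the exponent when $L<12n$?
3. What is the exact additive constant in the exponent, in the cases where our bounds differ?

## A. Analysis of the Hard Instances

### A.1 Properties of the Blocks

Along a branch, $c$ increases by at most $3k+2l\le n\le L/12$. Hence $c\in[2L/3,3L/4]$ in every block. Since $L\ge36$, both $p$ and $\sigma:=(c+p)/L$ lie in $[2/3,4/5]$.

The functions $F$ and $G$ are continuous and decreasing, with
$$F(0)=L,\qquad G(0)=\frac{c+1}{1-p}-1>L,\qquad F(1),G(1)\le c+1\le L-1.$$
So the CROSS probabilities are well defined. Moreover, $q^*=1-(1-\sigma)/p\in[1/2,3/4]$, and
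$$G(q^*-4\epsilon)=\frac{L\sigma}{\sigma-4p\epsilon}>L(1+\epsilon).\tag{3}$$

**Lemma 3.** Fix a pair $y_a,y_a'$ in $M_{\theta,\gamma}$ and a policy $\pi$. Let $q$ and $q'$ be the one-step probabilities under $\pi$ from $y_a'$ to $y_a$ and from $y_a$ to $y_a'$, respectively. Then
$$V^\pi_{y_a}(s_0)\ge F(q),\qquad V^\pi_{y_a'}(s_0)\ge G(q').$$
Both inequalities are strict if $\gamma>0$ and action $a$ is damped at the entry. For a selected pair, equality holds if $\pi$ follows the selected branch and every failed move to the goal from the other state of the pair leads directly to $s_0$.

*Proof.* Let $h$ be the expected time to hit the pair. We first show by induction that $h\ge c$. In the root block, each step reaches the pair with probability at most $1/D$. In any other block, the policy must first hit the parent pair. From there it needs at least three more steps through a long block, and at least $1+p$ in expectation through a short block.

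If action $a$ is damped, its first use fails with additional positive probability, so $h>c$. On the selected branch, $h=c$ is attained by playing the selected actions, with CROSS in short blocks.

The pair is first hit at $y_a'$ with probability $1-p$. If the next step misses $y_a$, then $y_a$ can be reached only through $s_0$. Writing $V=V^\pi_{y_a}(s_0)$, we obtain
$$V\ge h+(1-p)\big(1+(1-q)V\big),$$
with equality when failures lead directly to $s_0$. Solving for $V$ gives the claims for $y_a$. The argument for $y_a'$ is symmetric. ∎

**Lemma 4.** If $\gamma>0$, then $\mathcal S_L^\to=X_\theta$ in $M_{\theta,\gamma}$.

*Proof.* We first admit the selected states in order, using (1) and the equality case of Lemma 3.

- The state $y_a$ is reached in time $F(0)=L$.
- Once $y_a$ is available, $y_a'$ is reached in time $G(1)$, $L-1$ or $L$ in a short, long or final block, respectively.
- In a long block, both $y_a$ and $y_a'$ are now reachable in time $L-1$. So $u_{ai}$ and $u'_{aj}$ are reachable in time $L$.
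- Using both routes, $z_{aij}$ is then reached in time $c+2\le L$.

Thus $X_\theta\subseteq\mathcal S_L^\to$.

Conversely, a policy restricted on $X_\theta$ can reach only three kinds of state outside $X_\theta$.

- *A state of an unselected pair in a selected block.* The entry action is damped, and the policy resets at both states of the pair. By Lemma 3, the hitting time exceeds $L$.
- *A state $u_{ai'}$ with $i'\ne i$, or $u'_{aj'}$ with $j'\ne j$.* Its only predecessor takes at least $L-1$ steps to reach. The last transition is damped, so the hitting time exceeds $L$.
- *A state $z_{aij'}$ with $j'\ne j$, or $z_{ai'j}$ with $i'\ne i$.* Its only predecessor in $X_\theta$ is $u_{ai}$ or $u'_{aj}$, respectively. That predecessor takes at least $L$ steps to reach, so the hitting time is at least $L+1$.

Hence $\mathcal T_L(X_\theta)\subseteq X_\theta$, and (1) completes the proof. ∎

### A.2 Proof of Theorem 1

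Suppose that a learner succeeds on $\mathfrak M_n$ within $T$ steps. Let $y_a,y_a'$ be the final pair selected by $\theta$, and let $b$ be the last letter of $\theta$. Let $\mathcal E_\theta$ be the event that the learner stops within $T$ steps and returns a policy for $y_a'$ that plays $b$ at $y_a$.

By Lemmas 3 and 4 and inequality (3), this event has probability at least $1-\delta$ in $M_{\theta,\gamma}$ for every $\gamma>0$. The first $T$ steps in $M_{\theta,\gamma}$ and $M_{\theta,0}$ can be coupled to agree with probability at least $1-T\gamma$. Letting $\gamma\to0$ shows that $\mathcal E_\theta$ also has probability at least $1-\delta$ in $M_{\theta,0}$.

The MDP $M_{\theta,0}$ differs from $M_0$ in one of the $B^e$ final actions. The divergence there is
$$\mathrm{kl}(q^*-4\epsilon,q^*)\le\frac{16\epsilon^2}{q^*(1-q^*)}\le\frac{256}3\epsilon^2.$$
At most one final action is played per departure from $s_0$. The expected number of departures in $T$ steps is at most $T/D$. Lemma 5 in Appendix C therefore gives
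$$\frac12\log\frac1{4\delta}\le\frac TD\cdot\frac1{B^e}\cdot\frac{256}3\epsilon^2.$$
Substituting $D=2L/3$ proves the theorem. ∎

### A.3 Proof of Theorem 3

Let $n=5k+4$. Use $k$ long blocks followed by one short block, with parameters $c,p$. For each pair $y,y'$ in the short blocks, replace the final block by the following transitions.

- Action $a\in[B]$ leads from $y'$ to a new state $t_a$ with probability $r_0=(c+p+1)/L\in[2/3,1]$.
- Action $b\in[B]$ leads from $t_a$ back to $y$ with probability $1/2-12\epsilon$. These are the new final actions.

A word $\theta\in[B]^{3k+3}$ selects a pair $y,y'$ and indices $(a,b)$. Raise the selected final probability to $1/2$. Damp as before, and also damp the actions $a'\ne a$ at the selected $y'$.

The selected $t_a$ is reached in time $(c+p+1)/r_0=L$, while its siblings take at least $L/(1-\gamma)$. The new backward transitions occur only after $y'$ is hit, and they give no access to other pairs except through $s_0$. The proof of Lemma 4 therefore gives $S_L^\to=5k+4$ for $\gamma>0$.

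Consider the selected goal $y$. Suppose that a policy moves from $y'$ to some $t_{a'}$ with probability $r$, and from there to $y$ with probability $q$. The renewal argument of Lemma 3 bounds its value below by
$$J(r,q)=\frac{c+(1-p)(1+r)}{p+(1-p)rq}.$$
The selected policy is restricted on $\mathcal S_L^\to$ and attains $J(r_0,1/2)$.

The function $J$ is nonincreasing in $q$. For $q\ge1/4$ it is also decreasing in $r$, since $J(0,q)=L>1/q$. A policy that does not play $b$ at $t_a$ thus has value at least $J(r_0,1/2-12\epsilon)$. The denominator of $J$ is at most one, so
$$J(r_0,\tfrac12-12\epsilon)-J(r_0,\tfrac12)\ge c(1-p)r_0\cdot12\epsilon\ge\frac{2L}3\cdot\frac15\cdot\frac23\cdot12\epsilon>L\epsilon.$$
Hence $\mathrm{AX}^\star$ forces the policy for $y$ to play $b$ at $t_a$.

Let $\gamma\to0$ as before. The divergence at the selected final action is at most $576\epsilon^2$. Each final action returns to $s_0$ with probability at least $1/2$, so the expected number of final actions played is at most $2T/D$. Lemma 5 gives
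$$\frac12\log\frac1{4\delta}\le\frac{2T}D\cdot\frac{576\epsilon^2}{B^{3k+3}}.$$
Since $3k+3=(3n+3)/5$, the theorem follows. ∎

### A.4 Proof of Theorem 4

**Upper bound.** Corollary 5 of Chen et al. (2023) states that LAE with accuracy $\eta$ achieves $\mathrm{AX}^+$, with probability at least $1-\delta$, in
$$\tilde O\big(LS\Gamma A/\eta^2+LSA/\eta+L^3S^3A\big)$$
steps. Here $S=S^\to_{L(1+\eta)}$ and $\Gamma=\Gamma_{L(1+\eta)}$, and the hidden factor is polylogarithmic in $SAL/(\eta\delta)$. Choose $\eta\le\epsilon$ with $f(\eta)/\eta^2\le2\Phi$. Since $\Gamma\le3$ and $LS\le1/\eta$, the bound is $\tilde O(LA\Phi)$.

**Construction.** We have $16\le\Phi\epsilon^2\le f(\epsilon)$. Put
$$m=\lfloor\log_2(\Phi\epsilon^2)\rfloor-3\in[1,\lambda-3],\qquad\eta_j=\epsilon\,2^{(j-m)/2}.$$
Use $m-1$ levels of short blocks and one level of final blocks. Since $L\ge24\lambda$, the parameter ranges of Section A.1 still hold. Give each block only two pairs, with $\lfloor B/2\rfloor$ entry actions leading to each.

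In the reference MDP, every entry action at level $j$ splits its mass in the ratio $(p-2\eta_j):(1-p+2\eta_j)$. An index $\theta$ selects one entry action at each level along a branch, together with a final action $b$. In $M_\theta$, the selected entry actions have ratio $p:(1-p)$, and $b$ succeeds with probability $q^*$. There is no damping. As in Lemma 4, the selected states belong to $\mathcal S_L^\to$.

**Membership in $\mathfrak M_f$.** Any policy needs at least $c-2\sum_{i<j}\eta_i\ge c-5\eta_j$ expected steps to hit a pair at level $j$. Suppose that the pair is unselected and that the policy resets at both of its states. Since $p-2\eta_j\ge1/2$, the hitting time of either state is at least
$$\frac{c+1-5\eta_j}{p-2\eta_j}-1>L(1+\eta_j).$$
The inequality follows by clearing the denominator and using $c+1=p(L+1)$.

Consequently, $s_0$, the selected states and the levels with $\eta_j<\eta$ together form a set closed under $\mathcal T_{L(1+\eta)}$. Level $j$ has $2^{j+1}$ states, so
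$$S^\to_{L(1+\eta)}\le2m+1+2^{m+2}\eta^2/\epsilon^2\le2\lambda+\Phi\eta^2/2\le f(\eta).$$
Every action has at most three successors. Thus $M_\theta\in\mathfrak M_f$.

**Testing.** Consider a policy for the selected final state $y'$ that does not play $b$ at its partner $y$. In the renewal formula for its value, the numerator is at least $c+p-2\sum_j\eta_j\ge L\sigma-7\epsilon$. The denominator is at most
$$1-(p-2\epsilon)(1-q^*+4\epsilon)\le\sigma-3\epsilon/2.$$
The ratio exceeds $L(1+\epsilon)$, so a successful learner must return $b$.

For uniform $\theta$, a given entry action at level $j$ is selected with probability $O(2^{-j}/A)$. Its divergence is $O(\eta_j^2)$, or $O(\eta_1^2/D)$ at the root. A given final action is selected with probability $O(2^{-m}/A)$ and has divergence $O(\epsilon^2)$.

The root actions are played at most $T$ times. The entry actions of each later level, and the final actions, are played at most $T/D$ times in expectation. Lemma 5 gives
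$$\log\frac1{4\delta}=O\Big(\frac{mT\epsilon^2}{DA2^m}\Big).$$
The claim follows from $m\le\lambda$ and $2^m\ge\Phi\epsilon^2/16$. ∎

## B. Analysis of Algorithm 1

### B.1 Proof of Lemma 2

Every state has at most $A/\rho$ out-neighbors under $\to$. By Lemma 1, each $x_i$ with $i\ge1$ is an out-neighbor of an earlier state. So $E_k$ is finite, and we may assume that it is nonempty. Choose one plausible sequence for each element of $E_k$.

We trace each sequence backward through configurations. We then group the sequences with the same trace and bound the entropy of a random member of a group.

**Configurations.** A configuration at time $i$ is one of the following:

- a *point* $x\in X_i$;
- a *pair* of distinct states $x,x'\in X_i$;
- a *fork* in $X_i$, with tips $x,x'$;
- a *half-fork* $(z,R,u)$, with tip $x$.

In a half-fork, $z\in X_i$, the path $R$ is a nonempty simple $\to$-path in $X_i\setminus\{z\}$ ending at $x$, and $u$ is a later state of the sequence. We require that $u$ and the first state of $R$ lie in a common set $N(z,a)$, and that $z\in\mathcal I(X_i\setminus(R\cup\{z\}))$.

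Start at time $k$ with the point $x_k$. The nine rules below take a configuration at time $i$ to one at time $i-1$. They depend only on the individual sequence, with ties broken in a fixed way. At time $0$, the only possible configuration is the point $s_0$.

**Records.** Fix an enumeration of the state space. For each move, record:

- the rule and subcase used;
- the positions in the sequence of the points, roots, tips, first states of paths and states $u$ in the two configurations, and of the in-neighbors of $x_i$ that are used, always including at least one;
- whenever the rule uses a membership $z\in\mathcal I(Y)$, the rank of $z$ in $\mathcal I(Y)$.

In the last item, $Y$ will always be $X_{i-1}\setminus\{z\}$. Since $Y\subseteq X_{k-1}$, the rank is at most $n$. Each move therefore has $n^{O(1)}$ possible records, and each sequence has $n^{O(k)}$.

Take a largest group of sequences with the same record, and draw a sequence uniformly from it. Measure entropy in base $A/\rho^2$, and read sets of states inside entropies as tuples indexed by position. The last states in the group are distinct, so it suffices to prove
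$$H(x_k)\le(3k+2)/5.$$

**Entropy facts.** The recorded relations hold for every sequence in the group, which gives two facts.

- If $u,u'$ lie in a common set $N(z,a)$, then $H(u,u'\mid z)\le1$. In particular, $x\to u$ implies $H(u\mid x)\le1$.
- If $z\in\mathcal I(Y)$ with a recorded rank, then $H(z\mid Y)=0$.

Define $\psi(x,x')=H(x)+H(x')+I(x;x')$. Give each configuration at time $i$ the following potential.

| Configuration | Potential $\phi_i$ |
|---|---|
| point $x$ | $3H(x)-2H(x\mid X_i\setminus\{x\})$ |
| pair $x,x'$ | $\psi(x,x')$ |
| fork with tips $x,x'$ | $\psi(x,x')+1$ |
| half-fork $(z,R,u)$ with tip $x$ | $\psi(z,x)+H(u\mid X_i)$ |

Fix $i\ge1$, and write $g=x_i$ and $\nu=H(g\mid X_{i-1})\in[0,1]$. We show that every move satisfies
$$\phi_i-\phi_{i-1}\le3-2\nu.\tag{4}$$

If $x,x'\in X_{i-1}$, possibly equal, and $x\to g$, then
$$\psi(g,x')\le\psi(x,x')+2-\nu.\tag{5}$$
Indeed, $H(g)\le H(x)+1$, and
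$$I(g;x')-I(x;x')\le I(g;x'\mid x)=H(g\mid x)-H(g\mid x,x')\le1-\nu.$$

**The moves.** Cases (a) and (b) refer to Lemma 1 applied to $X_{i-1}$ and $g$. We call $\phi_i-\phi_{i-1}$ the *drop*.

1. *A point $x\ne g$.* Keep the point. The drop is
$$2I(x;g\mid X_{i-1}\setminus\{x\})=2\big(H(g\mid X_{i-1}\setminus\{x\})-\nu\big).$$
If $g$ has an in-neighbor in $X_{i-1}\setminus\{x\}$, this is at most $2-2\nu$. Otherwise (a) holds with $z=x$. Then $x$ is determined by $X_{i-1}\setminus\{x\}$, and the drop is zero.

2. *The point $g$.* Its potential is $3H(g)-2\nu$. In case (a), move to the point $z$, whose potential is $3H(z)$. Then (4) follows from $H(g)\le H(z)+1$.

   Otherwise move to the fork given by (b), with tips $x,x'$. We have $H(g)\le H(x)+1$ and $H(g)\le H(x')+1$. We also have
$$H(g)=H(g\mid x)+I(g;x)\le H(g\mid x)+H(g\mid x')+I(x;x')\le I(x;x')+2.$$
Adding the three bounds gives $3H(g)\le\psi(x,x')+4$, which is (4).

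3. *A pair not containing $g$.* Keep the pair. The drop is zero.

4. *A pair $g,x'$.* If $g$ has an in-neighbor $x\in X_{i-1}\setminus\{x'\}$, move to the pair $x,x'$. Otherwise (a) holds with $z=x'$. Move to the point $x'$, whose potential is then $3H(x')=\psi(x',x')$. In both cases, (5) bounds the drop by $2-\nu$.

5. *A fork in which $g$ is not a tip, or a half-fork in which $g$ is neither the root nor the tip.* Move to the pair of tips, or to the pair $z,x$, respectively. The drop is at most one.

6. *A fork or half-fork in which $g$ ends a path with at least two states.* Delete $g$ from the path. The set in the condition on the root is unchanged, so the result is a valid configuration at time $i-1$. By (5) and $H(u\mid X_i)\le H(u\mid X_{i-1})$, the drop is at most $2-\nu$.

7. *A fork in which one path is the single state $g$.* Let $R$ be the other path, with tip $x$. Move to the half-fork $(z,R,g)$. Again the set in the condition on the root is unchanged. The new potential is $\psi(z,x)+\nu$. Since $z\to g$, inequality (5) bounds the drop by $(2-\nu)+1-\nu=3-2\nu$.

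8. *A half-fork whose path is the single state $g$.* Here $z\in\mathcal I(X_{i-1}\setminus\{z\})$. Move to the point $z$, whose potential is $3H(z)$. The drop is at most one, because
$$\psi(z,g)+H(u\mid X_i)\le3H(z)+H(g\mid z)+H(u\mid z,g)=3H(z)+H(g,u\mid z)\le3H(z)+1.$$

9. *A half-fork with root $g$.* Here $g\in\mathcal I(X_{i-1})$, so $\nu=0$. The potential is at most $\psi(g,x)+1$. Move as rule 4 does from the pair $g,x$. The drop is at most three.

These rules cover all configurations. Since $\nu\le1$, each of them satisfies (4).

Summing (4) over $i$, with $\phi_0=0$, gives
$$3H(x_k)-2\le\phi_k\le3k-2H(X_k)\le3k-2H(x_k).$$
Hence $H(x_k)\le(3k+2)/5$. ∎

### B.2 Proof of Theorem 2

By Lemma 2, there is an integer $U\le(nL)^{O(n)}A^{(3d+2)/5}$, independent of the MDP, with $1+\sum_{k=1}^d|E_k|\le U$. Set
$$\xi=\frac\zeta{3L(n+1)},\qquad m=\Big\lceil\frac2{\xi^2}\log\frac{3UA}\delta\Big\rceil.$$
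Call a batch of $m$ transitions *accurate* if its empirical law is within $\xi$ of the true law at every state.

**Consequences of accuracy.** Suppose that all batches collected so far are accurate. Then Lemma 6 in Appendix C applies in both directions between the true and empirical models.

Each extension of $X$ by $g$ comes with a policy whose true value is at most
$$L/(1-\zeta)^2\le L+\epsilon/4.\tag{6}$$
If $g\in\mathcal I(X)$, then
$$\hat v(X,g)\le\frac{L-1/4}{1-\zeta}\le(1-\zeta)L.$$
Every live set therefore has $|\mathcal I(X)|\le n$. It follows that each set in $\mathcal F_i$, for $i\ge1$, is enumerated by a plausible sequence. Every sampled state thus lies in $\{s_0\}\cup E_1\cup\dots\cup E_d$, and there are at most $UA$ batches.

**Sample complexity.** To sample $(s,a)$, reset and run the stored policy until it reaches $s$ or has taken $\lfloor4L\rfloor$ steps. If it reaches $s$, play $a$. An attempt takes at most $6L$ steps. By (6) and Markov's inequality, it succeeds with probability at least $1/2$.

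Condition on the history before a batch, and suppose that the earlier batches were accurate. By Hoeffding's inequality, the batch needs more than $4m$ attempts with probability at most $e^{-m/2}$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function from $m$ independent samples has uniform error above $t$ with probability at most $2e^{-2mt^2}$. After enumerating the states, each point mass is a difference of two values of that function. So the batch is inaccurate with probability at most $2e^{-m\xi^2/2}$.

These two probabilities sum to at most $\delta/(UA)$. Take a union bound over the index of the first failing batch. With probability at least $1-\delta$, all batches are accurate and the algorithm uses at most
$$24LmUA\le(nL)^{O(n)}\frac{A^{(3d+7)/5}}{\epsilon^2}\log\frac A\delta$$
steps. The choices $d=n-2$ and $d=n-1$ give the stated bounds.

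**Correctness.** Work on this event, and suppose that $X\in\mathcal F_i$ is a proper subset of $\mathcal S_L^\to$. Then $i\le n-2$. Any $g$ with $\hat v(X,g)\le(1-\zeta)L$ has $v(X,g)\le L$, so it belongs to $\mathcal S_L^\to$. There are at most $n$ such states, so $X$ is live.

By (1), some $g\in\mathcal S_L^\to\setminus X$ has $v(X,g)\le L$. Then $\hat v(X,g)\le L/(1-\zeta)$, so $X\cup\{g\}\in\mathcal F_{i+1}$. By induction, $\mathcal S_L^\to\in\mathcal F_{S_L^\to-1}$, and hence $\mathcal S_L^\to\subseteq\mathcal K$.

Each returned policy has empirical value at most $L/(1-\zeta)$. Its true value therefore obeys (6), which gives $\mathrm{AX}_L$. When $d=n-1$, the set $\mathcal S_L^\to$ is among the candidates in step 3. The policy returned for $g\in\mathcal S_L^\to$ then has value at most
$$v(\mathcal S_L^\to,g)/(1-\zeta)^2\le(1+\epsilon)v(\mathcal S_L^\to,g),$$
which gives $\mathrm{AX}^+$. ∎

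## C. Auxiliary Results

The first lemma is the usual change-of-measure argument (e.g., Garivier et al., 2019). The second is a simulation lemma for restricted policies.

**Lemma 5.** Let $\theta=(w,b)$ be uniform on $W\times[B]$, where $W$ is finite and $B\ge2$. Run a learner for at most $T$ steps in MDPs with kernels $P^0$ and $P^\theta$. Suppose that the events $\mathcal E_{w,1},\dots,\mathcal E_{w,B}$ of this run are disjoint for each $w$, and that $\mathbb P_\theta(\mathcal E_\theta)\ge1-\delta>3/4$ for each $\theta$. If $n_T(s,a)$ counts the plays of $(s,a)$, then
$$\frac12\log\frac1{4\delta}\le\sum_{s,a}\mathbb E_0[n_T(s,a)]\;\operatorname{avg}_\theta\mathrm{KL}(P^0_{s,a}\,\|\,P^\theta_{s,a}).$$

*Proof.* By the chain rule, the right side equals $\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$. By data processing and joint convexity, this is at least
$$\mathrm{kl}\big(\operatorname{avg}_\theta\mathbb P_0(\mathcal E_\theta),\ \operatorname{avg}_\theta\mathbb P_\theta(\mathcal E_\theta)\big).$$
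The first argument is at most $1/2$ and the second is at least $1-\delta$. Finally, $\mathrm{kl}(1/2,1-\delta)\ge\frac12\log\frac1{4\delta}$. ∎

**Lemma 6.** Let $|X|\le n$ and $\zeta\in(0,1)$. Let $P,Q$ be kernels satisfying Assumption 1 whose rows on $X$ differ entrywise by at most $\xi=\zeta/(3L(n+1))$. Suppose that $v_Q(X,g)\le2L$, and let $\pi$ be a policy restricted on $X$ that is optimal for $g$ under $Q$ from every state. Then the value of $\pi$ at $s_0$ under $P$ is at most $v_Q(X,g)/(1-\zeta)$.

*Proof.* Let $V$ be the value function of $\pi$ under $Q$. Since resetting is always possible, $0\le V\le1+v_Q(X,g)\le3L$. The function $V$ is constant outside $X\cup\{g\}$. Subtracting that constant gives
$$|(P_{s,a}-Q_{s,a})V|\le(n+1)\xi\cdot3L=\zeta\qquad(s\in X).$$
Outside $X$ the policy resets, so the two kernels agree there. Hence $V(s)\ge1-\zeta+P_{s,\pi(s)}V$ for all $s\ne g$.

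Let $\tau$ be the hitting time of $g$. Iterating the last inequality gives $V(s_0)\ge(1-\zeta)\,\mathbb E_P^\pi[\min(\tau,t)]$ for every $t$. Letting $t\to\infty$ proves the lemma. ∎
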